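# Sample Complexity of Certifying the Easiest Nonredundant Games: Jan-ken, Voters and Dice

Claude

*Autonomous unpublished manuscript*

## Abstract

A dueling bandit learner sees a symmetric zero-sum game only through noisy duels between its $n$ moves. The game is non-redundant if rational players use every move, as in Jan-ken (rock-paper-scissors). Lu and Kijima introduced the problem of identifying this property, with Jan-ken and nontransitive dice as their two examples. We ask whether the origin of the nontransitivity matters. If a designer may choose the game, how few duels can certify that it is non-redundant?

For odd $n$ and error probability $\delta\le1/n$, the answer is $\Theta(n^2\log\frac1\delta)$ for arbitrary bounded pay-offs, $\Theta(\frac{n^3}{\log^2 n}\log\frac1\delta)$ if a random voter with a transitive ranking decides each duel, and $\Theta(n^3\log\frac1\delta)$ for independent dice. The lower bounds hold for every non-redundant game in the class and for adaptive learners. One non-adaptive algorithm attains all three bounds. It estimates normalized Pfaffians, and its number of rounds is optimal, up to logarithmic terms, on every non-redundant game.

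## 1 Introduction

**Dueling bandits.** In a dueling bandit [25], a learner repeatedly picks two of $n$ moves and observes a noisy comparison. The mean results form a skew-symmetric matrix $A=(a_{jk})$, which is the pay-off matrix of a symmetric zero-sum game. If the win-lose relation has cycles, there may be no best move. A Nash equilibrium of $A$ then takes its place [2].

**Three sources of nontransitivity.** In Jan-ken the cycle is written into the rules, and a variant with $n$ moves may have any pay-off table. Cycles also arise from transitive comparisons. One way is to let a random voter judge each duel according to her own ranking. Another is to regard each move as a die and to compare two independent rolls.

Voters [16] and dice [17] can both realize every win-lose relation, so the signs of $A$ do not tell these sources apart. We show that the cost of certifying non-redundancy does.

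**Completely mixed Nash.** A probability vector $x$ is a *strategy*, and it is a *Nash equilibrium* if $Ax\le0$. The game is *non-redundant* if every Nash equilibrium has only positive entries, and *redundant* otherwise. Let $M_i$ be $A$ without its $i$-th row and column.

**Theorem 1 (Kaplansky [9]).** *Every game of even order is redundant. For odd $n\ge3$, the following are equivalent:*

1. *$A$ is non-redundant;*
2. *$\operatorname{rank}A=n-1$ and $Ax=0$ for some $x>0$;*
3. *the $n$ numbers $(-1)^{i-1}\operatorname{Pf}M_i$ are all positive or all negative.*

*In this case the Nash equilibrium $\pi$ is unique, and $A\pi=0$.*

**Problem and contribution.** Let $\mathcal G_n\supseteq\mathcal V_n\supseteq\mathcal D_n$ be the games with pay-offs in $[-1,1]$, the voter games and the dice games. For a class $\mathcal C$, put
$$N^*(\mathcal C,\delta)=\inf_{A\in\mathcal C\text{ non-redundant}}\ \ \inf_{\text{learner}}\ \mathbb E_A[N].$$
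Here $N$ is the number of duels, and the learner must err with probability at most $\delta$ on every game in $\mathcal C$. The learner may be adaptive, may use its knowledge of the class, and may be tailored to $A$. Section 2 gives the formal definitions. Our main result is the following.

**Theorem 2.** *Let $n\ge3$ be odd and $0<\delta\le1/n$. For Gaussian duels,*
$$N^*(\mathcal G_n,\delta)=\Theta\Big(n^2\log\frac1\delta\Big),\quad N^*(\mathcal V_n,\delta)=\Theta\Big(\frac{n^3}{\log^2n}\log\frac1\delta\Big),\quad N^*(\mathcal D_n,\delta)=\Theta\Big(n^3\log\frac1\delta\Big),$$
*with absolute constants. For binary duels the third formula also holds, and so do the first two if the infimum is over games with all $|a_{jk}|\le1/2$.*

Thus no choice of faces or loadings makes dice as easy as a well-designed Jan-ken. Four-sided dice already attain the optimal order. A voter game is a game of correlated dice, and correlation saves a factor of order exactly $\log^2n$.

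For the upper bounds we analyze individual games. A *round* consists of one duel for each pair. Lu and Kijima [13] gave an upper bound of
$$O\Big(\frac{\varphi(A)^2}{\max\{\alpha^2,\pi_{\min}^2\}}\log\frac n\delta\Big)$$
rounds, where $\varphi(A)$ is a condition number and $\alpha\le1/n$ is a margin. They proved lower bounds for one family of games and left the gap open.

Let $r(A)$ be the Euclidean distance from a non-redundant $A$ to the redundant games. We show that $\Omega(r^{-2}\log\frac1\delta)$ rounds are necessary and that $O(r^{-2}(\log\frac n\delta+\log\log\frac3r))$ rounds suffice (Theorems 14 and 7). The bound of [13] is never below order $n^2\log\frac n\delta$ (Section A.2), whereas ours can be $O(\log\frac n\delta)$. Finally, $r(A)\le1$ on $\mathcal G_n$, with equality exactly for the Jan-ken variants given by doubly regular tournaments (Theorem 6).

**Other related work.** Maiti et al. gave instance-dependent bounds for learning equilibria of games in which one player has two moves [14], and for pure equilibria [15]. Jiang and Zhang [8] identify the support of an equilibrium, with bounds involving linear programming gaps and singular values of submatrices. Saad et al. [23] treat Condorcet winners, and Hirota [7] gives lower bounds for equilibrium ratings in the presence of clones.

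Geiger et al. [5] construct sign patterns that stay non-redundant for all magnitudes of the pay-offs. The equilibria of voter games are known as maximal lotteries [1]. Sah and Sawhney [24] study random dice through an integral operator derived from the sign kernel, and that kernel is also behind our bound for dice. Nozaki and Suda [18] characterize doubly regular tournaments by spectral data of vertex-deleted subtournaments. Theorem 6 is an extremal counterpart for real pay-offs. We know of no earlier work on $N^*$.

## 2 Preliminary

### 2.1 Terminology

Throughout, $n=2m+1\ge3$. A *game* is a real skew-symmetric matrix. We write $\|A\|=(\sum_{j<k}a_{jk}^2)^{1/2}$. The nonzero singular values of a game come in equal pairs, so $\|A\|_{\rm op}\le\|A\|$. Vectors carry the Euclidean norm, and $J=\mathbf 1\mathbf 1^\top$. For non-redundant $A$, let
$$r(A)=\inf\{\|A-B\| : B\text{ is a redundant game}\}.$$

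A game is a *voter game* if
$$a_{jk}=\mathbb E\operatorname{sgn}(Z_j-Z_k)$$
for some bounded random vector $(Z_1,\dots,Z_n)$. It is a *dice game* if the $Z_j$ can be taken independent. The *sign matrix* of a ranking has entry $1$ at $(j,k)$ if $j$ is above $k$, and entry $-1$ if $j$ is below $k$. By breaking ties at random, we see that the voter games form the convex hull of the sign matrices.

### 2.2 Assumptions

**On the results of duels.** Call $X$ *$\sigma^2$-sub-Gaussian* if $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. This implies $\mathbb P[|X-\mathbb EX|>u]\le2e^{-u^2/(2\sigma^2)}$.

**Condition 1.** The results of duels are independent. A duel between $j$ and $k$ has a 1-sub-Gaussian result with mean $a_{jk}$.

Our upper bounds need only this condition. The lower bounds concern two special cases. A *Gaussian duel* has law $\mathcal N(a_{jk},1)$. A *binary duel* has result $\pm1$ with mean $a_{jk}$. For dice, a binary duel reports the winner of an actual roll, with ties decided by a fair coin.

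**On the learner.** A learner chooses pairs adaptively and may stop with the answer "non-redundant" or "redundant". It is *$\delta$-correct* on a class if, for every game in the class, it stops with a wrong answer with probability at most $\delta$. Let $N_{jk}$ count the duels between $j$ and $k$. For a learner that plays whole rounds, let $\tau$ count the rounds.

**Theorem 3 (Kaufmann et al. [10], Lemma 1 and (3)).** *Let $\delta<5/12$. Suppose that a learner is $\delta$-correct on a non-redundant $A$ and on a redundant $B$, and that $\mathbb E_A[N]<\infty$. Then*
$$\sum_{j<k}\mathbb E_A[N_{jk}]\,\mathrm{KL}_{jk}\ge\log\frac5{12\delta},$$
*where $\mathrm{KL}_{jk}$ is the Kullback–Leibler divergence of the result of a duel between $j$ and $k$ under $A$ from its result under $B$.*

The learner need not stop under $B$. To see this, apply their lemma to the event that the answer "non-redundant" is given within $T$ duels, and let $T\to\infty$.

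### 2.3 From the $3\times3$ game to general gaps

For $n=3$, the task is to decide whether $a_{23},a_{31},a_{12}$ have the same sign, and the smallest of their absolute values governs the sample complexity [13]. We define $n$ numbers that play this role in general.

For a game $M$ of even order, put
$$h(M)=\frac{\operatorname{sgn}\operatorname{Pf}M}{\|M^{-1}\|},$$
with $h(M)=0$ if $M$ is singular. The *gaps* of $A$ and their least absolute value are
$$\Delta_i(A)=(-1)^{i-1}h(M_i),\qquad \Delta(A)=\min_i|\Delta_i(A)|.$$
For $n=3$ the gaps are $a_{23},a_{31},a_{12}$. By Theorem 1, $A$ is non-redundant exactly when its gaps are all positive or all negative.

## 3 Identification of Non-redundancy by the Gaps

This section shows that a gap can be estimated about as accurately as a single entry of $A$. The test for three moves then works for every $n$.

### 3.1 Understanding the gaps

**Lemma 4.** *Let $Ax=0$ with $x>0$. Let $G$ be skew-symmetric with $AG=I-cx^\top$ for some vector $c$. Then $A$ is non-redundant, and $M_i^{-1}$, padded with a zero $i$-th row and column, equals*
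$$G_i=G+\frac{xw^\top-wx^\top}{x_i},\qquad\text{where }w=Ge_i.$$
*In particular,*
$$\frac1{\Delta(A)}\le\|G\|+\|x\|\max_i\frac{\|Ge_i\|}{x_i}.\tag{1}$$

*Proof.* The matrix $G_i$ is skew-symmetric, and $G_ie_i=0$ because $w_i=0$. From $Aw=e_i-x_ic$ we get $AG_i=I-e_ix^\top/x_i$. Deleting row and column $i$ gives the formula for $M_i^{-1}$. Hence $A$ has rank $n-1$, and Theorem 1 applies. The bound (1) follows from $\|xw^\top-wx^\top\|^2=\|x\|^2\|w\|^2-(x^\top w)^2$. ∎

We use two choices of $G$. If $\operatorname{rank}A=n-1$, the pseudoinverse $A^+$ qualifies, with $c=x/\|x\|^2$. If $M_n$ is invertible, then $G=M_n^{-1}\oplus0$ qualifies, with $c=e_n/x_n$. Indeed, in that case $I-AG$ vanishes outside its last row, and $x^\top(I-AG)=x^\top$.

**Lemma 5.** *If $A$ is non-redundant, then $r(A)=\min_i\sigma_{\min}(M_i)$, the infimum defining $r(A)$ is attained, and*
$$\Delta(A)\le r(A)\le\sqrt{3/2}\,\Delta(A).$$

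*Proof.* Let $r=\min_i\sigma_{\min}(M_i)$. If $\|B-A\|<r$, none of the $n$ Pfaffians vanishes on the segment from $A$ to $B$, so $B$ is non-redundant. Conversely, choose $i$ attaining the minimum, and set the smallest $2\times2$ block in the real normal form of $M_i$ to zero. This gives a redundant game at distance $r$. The inequality $\Delta(A)\le r$ follows from $\|M_i^{-1}\|_{\rm op}\le\|M_i^{-1}\|$.

Now apply Lemma 4 with $\|x\|=1$ and $G=A^+$. Since $Gx=0$, we have $w\perp x$ and $G_ix=-w/x_i$. Therefore $\|Ge_i\|\le x_i/r$ for every $i$, and
$$\|G\|^2=\frac12\sum_i\|Ge_i\|^2\le\frac1{2r^2}.$$
The two summands of $G_i$ are orthogonal, so $\|G_i\|^2=\|G\|^2+\|w\|^2/x_i^2\le3/(2r^2)$. ∎

A tournament is *doubly regular* if its $\pm1$ pay-off matrix satisfies $A^\top A=nI-J$. Examples are Jan-ken and the Paley tournaments, which exist for all prime powers $n\equiv3\pmod4$. A doubly regular tournament of order $n$ exists if and only if a skew Hadamard matrix of order $n+1$ exists [21].

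**Theorem 6.** *Every non-redundant $A\in\mathcal G_n$ has $r(A)\le1$. Equality holds if and only if $A$ is the pay-off matrix of a doubly regular tournament.*

*Proof.* Choose $i$ with $\pi_i$ minimal. Let $x$ and $a$ be $\pi$ and $Ae_i$ without their $i$-th entries. Then $M_ix=-\pi_ia$, so
$$\|M_ix\|^2=\pi_i^2\|a\|^2\le(n-1)\pi_i^2\le\|x\|^2.$$
Thus $r(A)\le1$.

Suppose $r(A)=1$. Then both inequalities are equalities. Hence $\pi$ is uniform, the argument applies to every $i$, and all off-diagonal entries are $\pm1$. Moreover, $\mathbf 1$ minimizes the Rayleigh quotient of $M_i^\top M_i$. This gives $\mathbf 1=M_i^\top M_i\mathbf 1=-M_i^\top a$. So distinct columns of $A$ have inner product $-1$, and $A^\top A=nI-J$.

Conversely, this identity gives $A\mathbf 1=0$, $\operatorname{rank}A=n-1$ and $M_i^\top M_i=nI-J-aa^\top$. Here $a\perp\mathbf 1$ and $\|a\|^2=n-1$, so the least eigenvalue is $1$, as also computed in [18]. ∎

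### 3.2 Algorithm and theorem

> **Algorithm 1.** For $\ell=1,2,\dots$:
>
> 1. Continue until $t=2^\ell$ rounds have been played. Let $\hat A$ be the matrix of empirical means.
> 2. Set $q_\ell=\lceil\log(4n\ell^2/\delta)\rceil$ and $\epsilon_\ell=150\sqrt{q_\ell/t}$.
> 3. If the gaps of $\hat A$ are all above $\epsilon_\ell$, or all below $-\epsilon_\ell$, answer "non-redundant".
> 4. If one gap of $\hat A$ is above $\epsilon_\ell$ and another is below $-\epsilon_\ell$, answer "redundant".

**Theorem 7.** *Under Condition 1, Algorithm 1 is $\delta$-correct on all games. If $A\in\mathcal G_n$ is non-redundant and $r=r(A)$, then*
$$\mathbb E_A[\tau]=O\Big(\frac1{r^2}\Big(\log\frac n\delta+\log\log\frac3r\Big)\Big).$$

The proof rests on the next theorem. In the rest of this section, $M$ is a fixed game of order $2m$. The noise $E$ is a skew-symmetric matrix whose entries above the diagonal are independent, centered and $\sigma^2$-sub-Gaussian.

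**Theorem 8.** *For every integer $q\ge\log n$,*
$$\mathbb P\big[\,|h(M+E)-h(M)|>148\,\sigma\sqrt q\,\big]\le2e^{-q}.$$

The operator norm of $E$ is typically of order $\sigma\sqrt n$, so a perturbation bound in that norm would be too weak. We use instead that the Pfaffian is affine in each entry above the diagonal.

Fix a positive integer $q$ and put $\rho=4\sigma\sqrt q$. The following hypercontractive inequality is standard (cf. [19]). Section A.1 proves it with this constant.

**Lemma 9.** *Let $P=\sum_Sc_S\prod_{e\in S}E_e$, where $S$ ranges over sets of pairs. Then $\|P\|_{L^{2q}}^2\le\sum_S\rho^{2|S|}c_S^2$.*

The next lemma combines it with a sum over matchings in the spirit of Godsil and Gutman [6]. The principle that small normalized derivatives give relative concentration also appears in [20].

**Lemma 10.** *If $|h(M)|\ge12\rho$, then $|h(M+E)-h(M)|\le12\rho$ with probability at least $1-e^{-q}$.*

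*Proof.* Regard $f=\operatorname{Pf}$ as a polynomial in the entries above the diagonal. Let $\pm\mathrm i\lambda_1,\dots,\pm\mathrm i\lambda_m$ be the eigenvalues of $M$, and write $h=h(M)$. Then $h^{-2}=\sum_l\lambda_l^{-2}$.

The derivative $\partial_Sf(M)$ vanishes unless $S$ is a matching. For a matching, its square is the principal minor of $M$ on the unmatched indices. Each set of $2k$ indices has $(2k-1)!!$ perfect matchings. Comparing coefficients in $\det(zI+M)=\prod_l(z^2+\lambda_l^2)$, we obtain for $k\ge1$
$$W_k:=\sum_{|S|=k}\frac{(\partial_Sf(M))^2}{f(M)^2}=(2k-1)!!\sum_{l_1<\dots<l_k}(\lambda_{l_1}\cdots\lambda_{l_k})^{-2}\le\frac{(2k-1)!!}{k!}\,h^{-2k}\le2^{k-1}h^{-2k}.$$
The identity for $k=1$ shows that $h=f/\|\nabla f\|$ at every invertible game.

Let $\theta=\rho/|h|\le1/12$, and put
$$R_0=\Big|\frac{f(M+E)}{f(M)}-1\Big|,\qquad R_1=\frac{\|\nabla f(M+E)-\nabla f(M)\|}{\|\nabla f(M)\|}.$$
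Apply Lemma 9 to the Taylor expansion of $f$ and to that of each partial derivative. Summing the latter bounds with the triangle inequality in $L^q$ gives
$$\|R_0\|_{L^{2q}}^2\le\sum_{k\ge1}\rho^{2k}W_k\le\frac{\theta^2}{1-2\theta^2},\qquad \|R_1\|_{L^{2q}}^2\le h^2\sum_{k\ge1}(k+1)\rho^{2k}W_{k+1}\le\frac{4\theta^2}{1-4\theta^2}.$$
Hence $\|R_0+R_1\|_{L^{2q}}\le3.1\,\theta$. By Markov's inequality, $R_0+R_1\le6\theta\le1/2$ except with probability $(3.1/6)^{2q}\le e^{-q}$. On this event,
$$\Big|\frac{h(M+E)}{h(M)}-1\Big|\le\frac{R_0+R_1}{1-R_1}\le12\theta.\qquad∎$$

It remains to show that noise does not turn a small value of $h$ into a large one.

*Proof of Theorem 8.* By Lemma 10, we may assume $|h(M)|<12\rho$.

The function $\psi(\lambda)=(\sum_l\lambda_l^{-2})^{-1/2}$ on the positive orthant has partial derivatives $(\psi/\lambda_l)^3$, whose sum is at most $1$. It extends continuously by $0$ to the boundary. So, by Weyl's inequality, changing one skew pair of entries by $u$ changes $|h|$ by at most $|u|$.

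Add the entries of $E$ to $M$ one pair at a time, in a fixed order. Let $M'$ be the first matrix in this sequence with $|h(M')|\ge12\rho$. If there is none, then $|h(M+E)|<12\rho$.

Otherwise, condition on the entries added up to $M'$. The remaining entries keep their joint law, so Lemma 10 applies to $M'$ and the remaining noise. It gives $|h(M+E)|\le|h(M')|+12\rho$ except with probability $e^{-q}$. Also $|h(M')|\le12\rho+\max_e|E_e|$, and $\max_e|E_e|\le\rho$ except with probability $n^2e^{-8q}\le e^{-q}$.

Thus $|h(M+E)|\le25\rho$ with probability at least $1-2e^{-q}$. In that case $|h(M+E)-h(M)|\le37\rho=148\,\sigma\sqrt q$. ∎

*Proof of Theorem 7.* After $t$ rounds, the entries of $\hat A-A$ are $(1/t)$-sub-Gaussian. By Theorem 8, all gaps at all stages are estimated within $\epsilon_\ell$, except with probability
$$\sum_\ell2ne^{-q_\ell}\le\sum_\ell\frac{\delta}{2\ell^2}<\delta.$$
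Outside this event, any answer is correct by Theorem 1.

Let $\Delta=\Delta(A)$, and let $\ell_0$ be the least $\ell$ with $2^\ell\Delta^2\ge300^2q_\ell$. At stage $\ell=\ell_0+k$ we have $q_\ell\le2^kq_{\ell_0}$, so $\epsilon_\ell\le\Delta/2$. Apply Theorem 8 with $q=2^kq_{\ell_0}$. Except with probability $2ne^{-q}\le e^{1-2^k}$, all estimation errors are less than $\Delta/2$, and then the algorithm stops. Therefore
$$\mathbb E_A[\tau]\le2^{\ell_0}\Big(1+\sum_{k\ge0}2^{k+1}e^{1-2^k}\Big)=O(2^{\ell_0}).$$
The claim follows from the definition of $\ell_0$, Lemma 5 and $r\le1$. ∎

The same proof shows that the algorithm also stops on every redundant game with $\Delta(A)>0$.

## 4 Construction of Easy Games

**Theorem 11.** *For every odd $n\ge3$ there are non-redundant games, with all pay-offs in $[-\frac12,\frac12]$, such that*

1. *$A\in\mathcal G_n$ and $\Delta(A)\ge1/25$;*
2. *$A\in\mathcal V_n$ and $\Delta(A)\ge(\log_2n)/(3000\sqrt n)$;*
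3. *$A\in\mathcal D_n$ and $\Delta(A)\ge1/(14\sqrt n)$.*

### 4.1 Arbitrary pay-offs and dice

*Proof of part 1.* The Rudin–Shapiro signs $\varepsilon_k=\pm1$ satisfy $|\sum_{k=1}^m\varepsilon_ke^{\mathrm ik\theta}|\le5\sqrt m$ for all $m$ and $\theta$ [22]. Put
$$a_{jl}=\frac1{10\sqrt m}\sum_{k=1}^m\varepsilon_k\sin\frac{2\pi k(j-l)}n.$$
This is a skew-symmetric circulant with $|a_{jl}|\le1/2$. Its kernel is spanned by $\mathbf 1$, and all its other singular values equal $\lambda=n/(20\sqrt m)$. With $G=A^+$, inequality (1) gives $1/\Delta(A)\le(\sqrt m+\sqrt n)/\lambda<25$. ∎

*Proof of part 3.* Take the following dice, each with four equally likely faces, where $k=1,\dots,m$:
$$\begin{aligned}D_{2k-1}&=(2k-1,\ 2n-2k,\ 5n,\ 5n),\\ D_{2k}&=(2k,\ 2n-2k+1,\ 3n,\ 6n),\\ D_n&=(n,\ 2n,\ 4n,\ 4n).\end{aligned}$$
The first and second faces order the indices $k$ in opposite ways, so their contributions cancel between different $k$, as in [16]. Counting the sixteen outcomes gives
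$$a_{n,2k}=a_{2k,2k-1}=a_{2k-1,n}=1/8,$$
and all other pairs have pay-off $0$. The game thus consists of $m$ copies of Jan-ken that share the move $n$.

We have $A\mathbf 1=0$, and all singular values of $M_n$ equal $1/8$. With $G=M_n^{-1}\oplus0$, inequality (1) gives $1/\Delta(A)\le8(\sqrt m+\sqrt n)<14\sqrt n$. ∎

### 4.2 Voters

To gain a logarithm, we need an average of rankings whose singular values are all of order $\log n$. The singular values of a single sign matrix have mean of order $\log n$, but most of them are of constant size. We flatten the spectrum by a recursion that almost doubles the least singular value while roughly squaring the number of moves.

The recursion uses a random switch. Its masked table, and the random exchange of two subproblems in Lemma 13, adapt ideas from secure computation [3, 11].

**Lemma 12.** *Let $w\ge1$ be an integer and $\epsilon=2^{-w}$. There are a set $Y$ of size $2^{w+2^w}$ and orthogonal projections $P_0,P_1$ on $\mathbb R^Y$, with $P_0+P_1=I$, that have the following property. For each $b\in\{0,1\}$ there is a random pair $(t,\sim)$, consisting of a vector $t\in\{\pm1\}^Y$ and an equivalence relation on $Y$, such that*
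$$\mathbb E[tt^\top]=2P_b,\qquad\big(\mathbb E[t_yt_{y'}1_{y\sim y'}]\big)_{y,y'}=2\epsilon P_b+2(1-\epsilon)P_{1-b}.$$

*Proof.* Let $Y$ be the vector space over $\mathbb F_2$ of pairs $\xi=(a,T)$, where $a\in\mathbb F_2^w$ and $T$ is any function from $\mathbb F_2^w$ to $\mathbb F_2$. Give $\xi$ the color $T(a)$. Each color has $|Y|/2$ elements. Let $\chi_\xi(y)=(-1)^{\xi\cdot y}$, and let $P_b$ project onto the span of the characters of color $b$. If $\xi$ is uniform of color $b$, then $\mathbb E[\chi_\xi\chi_\xi^\top]=2P_b$.

Draw $(a,T)$ uniformly of color $b$. Independently for each $v\in\mathbb F_2^w$, draw a linear form $L_v$ on $\mathbb F_2^w$. For $v\ne a$ it is uniform subject to $T(v)+L_v(v+a)=1-b$, and for $v=a$ it is uniform. Define the affine map
$$\xi(u)=\big(a+u,\ v\mapsto T(v)+L_v(u)\big),\qquad u\in\mathbb F_2^w.$$

Fix $u\ne0$ and condition on $(a,T)$. The table of $\xi(u)$ has the value $1-b$ at $v=a+u$. For every other $v$, the vector $u$ lies outside the span of $v+a$, so the other values are independent fair bits. Since $a+u$ is uniform, $\xi(u)$ is uniform of color $1-b$.

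Put $t=\chi_{\xi(0)}$. Let $y\sim y'$ mean that $(\xi(u)+\xi(0))\cdot(y+y')=0$ for all $u$. Then
$$t_yt_{y'}1_{y\sim y'}=2^{-w}\sum_u\chi_{\xi(u)}(y)\,\chi_{\xi(u)}(y').$$
Taking expectations proves the claim. ∎

**Lemma 13.** *For every $j\ge0$ there is a set $X_j$ of size $2^{d_j}$, where $d_0=1$ and $2^j\le d_j\le25\cdot2^j$, with the following property. There is a random pair consisting of a vector $s\in\{\pm1\}^{X_j}$ and a ranking of $X_j$ with sign matrix $S$, such that $\mathbb E[ss^\top]=I$ and all singular values of*
$$H_j=\mathbb E[\operatorname{diag}(s)\,S\operatorname{diag}(s)]$$
*lie in $[2^{j-1},2^j]$.*

*Proof.* On $X_0=\{1,2\}$, take independent fair signs, and rank $1$ above $2$ exactly when $s_1=s_2$. Then $H_0=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

Given $X_j$, use Lemma 12 with $w_j=\lfloor j/2\rfloor+3$ and $\epsilon=\epsilon_j=2^{-w_j}$, and put $X_{j+1}=X_j\times Y\times X_j$. Draw a fair bit $b$ and the corresponding pair $(t,\sim)$. Independently draw two copies of the random pair on $X_j$, one for each outer coordinate, with sign vectors $s$ and $s'$. The new sign vector is $s\otimes t\otimes s'$. Its second moment is $I\otimes(P_0+P_1)\otimes I=I$.

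Put the classes of $\sim$ in a uniformly random order. If $b=0$, rank the triples first by their first coordinate, then by the class of their second coordinate, and then by their third coordinate. Break the remaining ties uniformly at random. If $b=1$, exchange the roles of the first and third coordinates.

Let $H=H_j$ and condition on $b=0$. Comparisons decided by the order of the classes or by tie-breaking have mean zero. Those decided by the first and third coordinates contribute, respectively,
$$H\otimes2P_0\otimes I\qquad\text{and}\qquad I\otimes\big(2\epsilon P_0+2(1-\epsilon)P_1\big)\otimes H.$$
Averaging with the symmetric expression for $b=1$ gives
$$H_{j+1}=H\otimes\big((2-\epsilon)P_0+\epsilon P_1\big)\otimes I+I\otimes\big(\epsilon P_0+(2-\epsilon)P_1\big)\otimes H.$$

Diagonalize $H$ and $P_0$ unitarily. Every singular value of $H_{j+1}$ is then seen to have the form $|(2-\epsilon)\lambda\pm\epsilon\lambda'|$, where $\lambda,\lambda'$ are singular values of $H$. By induction $\|H_j\|_{\rm op}\le2^j$, and
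$$2^{-j-1}\sigma_{\min}(H_{j+1})\ge2^{-j}\sigma_{\min}(H_j)-\epsilon_j.$$
Since $\sigma_{\min}(H_0)=1$ and $\sum_j\epsilon_j=1/2$, the singular values are as claimed.

Finally, $d_{j+1}=2d_j+w_j+2^{w_j}$, so
$$1\le2^{-j}d_j\le1+\sum_{i\ge0}2^{w_i-i}=25.\qquad∎$$

*Proof of Theorem 11, part 2.* For $n=3$, use part 3. Let $n\ge5$.

Voter games are closed under convex combinations and negation. They are also closed under direct sums, since a fair coin can place either of two sets of moves entirely above the other. This has two consequences.

- $H_j/3$ is a voter game. Indeed, $\operatorname{diag}(s)S\operatorname{diag}(s)=2(S_+\oplus S_-)-S$, where $S_\pm$ is the restriction of $S$ to the moves of sign $\pm1$.
- Let $T(v)=\left(\begin{smallmatrix}0&v\\-v^\top&0\end{smallmatrix}\right)$. Then $T(v)/2\in\mathcal V_n$ for all $v\in[-1,1]^{n-1}$. For a $0$-$1$ vector $v$, take $Z_n=0$ and $Z_i=1$ on the support of $v$, and add the other moves by a direct sum with zero. This gives $T(v)\in\mathcal V_n$, and convexity extends it to $v\in[0,1]^{n-1}$. A general $v$ is a difference of two such vectors.

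Take the largest $j$ with $K:=2^{d_j}\le\sqrt n$, and put $\lambda=2^{j-1}$. Maximality gives $100\lambda\ge d_{j+1}>\frac12\log_2n$. The entries of $H_j$ lie in $[-1,1]$, so $\lambda\le\sigma_{\min}(H_j)\le\sqrt K$. In particular, $K\lambda^2\le n$.

Let $M$, of order $n-1$, be the direct sum of $\lfloor(n-1)/K\rfloor$ copies of $H_j$ and fewer than $K/2$ copies of $H_0$. Let $x'$ equal $1$ on the former blocks and $\lambda$ on the latter. Put
$$x=(x',\sqrt n),\qquad v=-Mx'/\sqrt n,\qquad B=(M\oplus0)+T(v).$$
Then $Bx=0$ and $\|v\|_\infty\le K/\sqrt n\le1$. By the two facts above, $A=B/5$ is a voter game, and its entries are at most $1/5$ in absolute value.

For $G=M^{-1}\oplus0$ we have
$$\|G\|^2\le\frac n{2\lambda^2}+\frac K2\le\frac n{\lambda^2},\qquad\frac{\|Ge_i\|}{x_i}\le\frac1\lambda,\qquad\|x\|^2\le2n+K\lambda^2\le3n.$$
By (1), $\Delta(B)\ge\lambda/(3\sqrt n)$. Hence $\Delta(A)\ge\lambda/(15\sqrt n)\ge(\log_2n)/(3000\sqrt n)$. ∎

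## 5 Lower Bounds of the Sample Complexity

The first bound complements Theorem 7. It is proved in Section B.1.

**Theorem 14.** *Let $A$ be non-redundant, let the duels be Gaussian, and let $\delta<5/12$. Every learner that plays whole rounds and is $\delta$-correct on all games satisfies*
$$\mathbb E_A[\tau]\ge\frac2{r(A)^2}\log\frac5{12\delta}.$$
*If all $|a_{jk}|\le1/2$, correctness on $\mathcal G_n$ suffices for this conclusion. Moreover, some learner that is $\delta$-correct on all games attains $(2+o(1))\,r(A)^{-2}\log\frac1\delta$ as $\delta\to0$, for every fixed non-redundant $A$.*

By Theorem 6, a non-redundant game in $\mathcal G_n$ can therefore be certified by such a learner in $(2+o(1))\log\frac1\delta$ rounds exactly when it is a doubly regular tournament.

Theorem 14 does not give Theorem 2. The learner may be adaptive, and the redundant game nearest to a dice game need not be a dice game. The next theorem handles both points.

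**Theorem 15.** *Let $(\mathcal C,\kappa)$ be one of*
$$\Big(\mathcal G_n,\ \frac1{(n-1)^2}\Big),\qquad\Big(\mathcal V_n,\ \frac{8\lceil\log_2n\rceil^2}{n^3}\Big),\qquad\Big(\mathcal D_n,\ \frac{1200}{n^3}\Big).$$
*Let $A\in\mathcal C$ be non-redundant, and let $\delta<5/12$. For Gaussian duels, every learner that is $\delta$-correct on $\mathcal C$ satisfies*
$$\mathbb E_A[N]\ge\frac1{128\kappa}\log\frac5{12\delta}.$$
*The same holds for binary duels if $\mathcal C=\mathcal D_n$ or if all $|a_{jk}|\le1/2$.*

Two lemmas are needed. The first turns an approximate equilibrium that omits a move into an exact one, without leaving the class. For dice, it adds at most one face to each die.

**Lemma 16.** *Let $A\in\mathcal C$, let $x$ be a strategy with a zero entry, and put $y=Ax$. There is a redundant $B\in\mathcal C$ such that, for all $j,k$,*
$$|a_{jk}-b_{jk}|\le2(|y_j|+|y_k|),\qquad1-|b_{jk}|\ge\frac{1-|a_{jk}|}4.$$

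*Proof.* Put $\bar y=\sum_kx_k|y_k|$. Choose $c\in(0,1]$ with $c(1+c\bar y/2)=1$, and set $\theta=-cy$.

Independently for each $j$, with probability $|\theta_j|/(1+|\theta_j|)$, send move $j$ to the top if $\theta_j>0$ and to the bottom if $\theta_j<0$. Two moves sent to the same end tie, and two unchanged moves have pay-off $a_{jk}$. For voters and dice, this replaces $Z_j$ by a common large constant or its negative. So the resulting game $B$ lies in $\mathcal C$. Explicitly,
$$b_{jk}=\frac{a_{jk}+\theta_j-\theta_k+(\theta_j|\theta_k|-|\theta_j|\theta_k)/2}{(1+|\theta_j|)(1+|\theta_k|)}.$$
Let $x'_k=x_k(1+|\theta_k|)$. Since $x^\top\theta=-c\,x^\top Ax=0$, we get
$$(1+|\theta_j|)(Bx')_j=y_j+\theta_j(1+c\bar y/2)=0.$$
After normalization, $x'$ is a Nash equilibrium of $B$ with a zero entry. Hence $B$ is redundant.

Since $|\theta_j|\le|y_j|\le1$, both $j$ and $k$ are unchanged with probability at least $\max\{1/4,\ 1-|y_j|-|y_k|\}$. This gives the two inequalities. ∎

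The second lemma finds such an approximate equilibrium, however the learner divides its attention among the moves. It is proved in Section B.2.

**Lemma 17.** *Let $A\in\mathcal C$ be non-redundant, and let $\nu$ be a probability vector. There are a strategy $x$ with a zero entry and numbers $\eta_j\in(0,1]$ such that $y=Ax$ satisfies*
$$\sum_j\nu_jy_j^2/\eta_j\le\kappa.$$
*For $\mathcal G_n$ and $\mathcal V_n$, all $\eta_j$ equal $1$. For $\mathcal D_n$, they satisfy $1-|a_{jk}|\ge\frac12\max\{\eta_j,\eta_k\}$.*

*Proof of Theorem 15.* We may assume $\mathbb E_A[N]<\infty$. Choose a probability vector $\nu$ with $2\mathbb E_A[N]\,\nu_j=\sum_{k\ne j}\mathbb E_A[N_{jk}]$. Take $x$ from Lemma 17 and then $B$ from Lemma 16. We have $(a_{jk}-b_{jk})^2\le8(y_j^2+y_k^2)$.

For Gaussian duels, $\mathrm{KL}_{jk}=(a_{jk}-b_{jk})^2/2$. For binary duels, comparison with the $\chi^2$-divergence gives
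$$\mathrm{KL}_{jk}\le\frac{(a_{jk}-b_{jk})^2}{1-b_{jk}^2}\le\frac{4(a_{jk}-b_{jk})^2}{1-|a_{jk}|}.$$
In every case of the theorem, it follows that $\mathrm{KL}_{jk}\le64(y_j^2/\eta_j+y_k^2/\eta_k)$. By Theorem 3,
$$\log\frac5{12\delta}\le128\,\mathbb E_A[N]\sum_j\frac{\nu_jy_j^2}{\eta_j}\le128\,\kappa\,\mathbb E_A[N].\qquad∎$$

*Proof of Theorem 2.* The lower bounds follow from Theorem 15, since $\delta\le1/3$. For the upper bounds, run Algorithm 1 on the games of Theorem 11. A round has $\binom n2$ duels, and $r\ge\Delta$ by Lemma 5. For these games and $\delta\le1/n$, the logarithmic factor in Theorem 7 is $O(\log\frac1\delta)$. ∎

## 6 Concluding Remarks

The least cost of certifying that all $n$ moves are needed depends on how the game is generated. Per unit of $\log\frac1\delta$, it has order $n^2$ for arbitrary rules, $n^3/\log^2n$ for voters and $n^3$ for dice.

Three questions remain open. For constant $\delta$, our upper and lower bounds on $N^*$ differ by a factor $\log n$. For binary duels, our lower bound for voters does not cover games with nearly unanimous pairs, although the bound for dice does. Finally, we make no optimality claim for Algorithm 1 on redundant games.

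## A Supplemental Proofs of Section 3

### A.1 Proof of Lemma 9

Let $X$ be one entry of $E$, let $X'$ be an independent copy, and put $\xi=X-X'$. Then $\xi$ is symmetric and $2\sigma^2$-sub-Gaussian. Integrating its tail gives $\mathbb E\xi^{2k}\le2\,k!\,(4\sigma^2)^k$. Also,
$$\binom{2q}{2k}=\binom qk\frac{(2q-1)(2q-3)\cdots(2q-2k+1)}{(2k-1)!!}\le\binom qk\frac{(2q)^k}{k!}.$$
Hence $\binom{2q}{2k}\mathbb E\xi^{2k}\le\binom qk\rho^{2k}$ for $0\le k\le q$. By Jensen's inequality,
$$\mathbb E(a+bX)^{2q}\le\mathbb E(a+b\xi)^{2q}\le(a^2+\rho^2b^2)^q$$
for all real $a,b$.

Write $P=P_0+XP_1$, where $P_0$ and $P_1$ do not involve $X$. Conditioning on the other entries gives
$$\|P\|_{L^{2q}}^2\le\|P_0^2+\rho^2P_1^2\|_{L^q}\le\|P_0\|_{L^{2q}}^2+\rho^2\|P_1\|_{L^{2q}}^2.$$
Induction on the number of variables completes the proof. ∎

### A.2 Remark on $\varphi(A)$

Let $A\in\mathcal G_n$ be non-redundant. In [13], $A_j$ denotes $A$ with column $j$ replaced by $\mathbf 1$. The parameter $\varphi(A)$ is the maximum over $j$ of $\|z\|_\infty$, where $z^\top=\mathbf 1^\top A_j^{-1}-\pi^\top$.

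We have $(z^\top A)_k=1$ for $k\ne j$, and $z^\top A\pi=0$. Choosing $j$ with $\pi_j=\pi_{\min}$ gives
$$n\varphi(A)\ge|(z^\top A)_j|=\frac{1-\pi_j}{\pi_j}\ge n-1.$$
Since $\alpha,\pi_{\min}\le1/n$, it follows that $\varphi(A)^2/\max\{\alpha^2,\pi_{\min}^2\}\ge(n-1)^2$.

## B Proofs of Section 5

### B.1 Proof of Theorem 14

Let $r=r(A)$, and let $B$ be a redundant game at distance $r$ from $A$. One round has divergence $r^2/2$, so Theorem 3 gives the lower bound. If all $|a_{jk}|\le1/2$, then Theorem 6 applied to $2A$ gives $r\le1/2$. In that case $B\in\mathcal G_n$.

For the last claim we use the usual likelihood-ratio stopping rule (cf. [4]). Put
$$\epsilon_t=\frac{n+\sqrt{2\log(2t^2/\delta)}}{\sqrt t}.$$
Stop after round $t$ if the games within distance $\epsilon_t$ of $\hat A$ are all non-redundant or all redundant, and answer accordingly.

The variable $\sqrt t\,\|\hat A-A\|$ is the norm of a standard Gaussian vector of dimension less than $n^2$. It exceeds $n+u$ with probability at most $e^{-u^2/2}$. The error probability is therefore at most $\sum_t\delta/(2t^2)<\delta$.

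Fix $\gamma\in(0,1)$. We have $\epsilon_t\le(1-\gamma)r$ for all $t\ge t_0$, where $t_0=(2+o(1))(1-\gamma)^{-2}r^{-2}\log\frac1\delta$. Continuing after such a round requires $\|\hat A-A\|\ge\gamma r$. The probabilities of these events have a finite sum over all $t$, and this sum does not depend on $\delta$. So $\mathbb E_A[\tau]\le t_0+O(1)$ as $\delta\to0$. Now let $\gamma\to0$. ∎

### B.2 Proof of Lemma 17

We begin with a standard fact: a subspace of large dimension contains a vector with a tall peak.

**Lemma 18.** *Let $w_1,\dots,w_n>0$, and let $V\subseteq\mathbb R^n$ be a subspace of dimension $d\ge1$. Then some $g\in V$ has $\min_jg_j=-1$ and $\sum_jw_jg_j^2\le\frac1d\sum_jw_j$.*

*Proof.* Let $b^1,\dots,b^d$ be an orthonormal basis of $V$ for the inner product with weights $w$. Put $K_j=\sum_l(b_j^l)^2$. Then $\sum_jw_jK_j=d$, so the largest value $K_i$ is at least $d/\sum_jw_j$. Take $g=-K_i^{-1}\sum_lb_i^lb^l$. Then $g_i=-1$ and $\sum_jw_jg_j^2=1/K_i$. By Cauchy–Schwarz, $|g_j|\le1$ for all $j$. ∎

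If $\min_jg_j=-1$ and $\sum_j\pi_jg_j=0$, then
$$x_j=\pi_j(1+g_j)\tag{2}$$
defines a strategy with a zero entry. Since $A\pi=0$, it has $y_j=\sum_ka_{jk}\pi_kg_k$.

**Arbitrary pay-offs.** Choose $i$ with $\pi_i\le1/n$, and let $x=(\pi-\pi_ie_i)/(1-\pi_i)$. Then $|y_j|\le\pi_i/(1-\pi_i)\le1/(n-1)$ for all $j$.

**Voters.** Let $L=\lceil\log_2n\rceil$ and $C=\operatorname{diag}(\nu)^{1/2}A\operatorname{diag}(\pi)^{1/2}$. We first show that $C$ has trace norm at most $L$. This is the classical logarithmic bound for triangular truncation [12].

By convexity, we may take $A$ to be a sign matrix for this step. Split the ranking into halves repeatedly. This writes $A$ as a sum of $L$ levels. Each level is a sum of matrices $\pm\mathbf 1_I\mathbf 1_{I'}^\top$ over ordered pairs $(I,I')$ of sibling blocks. It contributes at most $\sum\sqrt{\nu(I)\pi(I')}\le1$ to the trace norm, by Cauchy–Schwarz.

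Consequently, the $(m+1)$-th largest singular value of $C$ is at most $L/(m+1)$. Let $V$ consist of the $g$ such that $\sum_j\pi_jg_j=0$ and $\operatorname{diag}(\pi)^{1/2}g$ is orthogonal to the first $m$ right singular vectors of $C$. Then $\dim V\ge m$. Take $g$ from Lemma 18 with $w=\pi$, and define $x$ by (2). We obtain
$$\sum_j\nu_jy_j^2=\|C\operatorname{diag}(\pi)^{1/2}g\|^2\le\frac{L^2}{(m+1)^2m}\le\frac{8L^2}{n^3}.$$

**Dice.** *Step 1: relabel the faces.* Let $F$ be the distribution function of the $\pi$-mixture of the dice. With independent uniform variables $V_j\in[0,1]$, put
$$U_j=2\big[F(Z_j-)+V_j\big(F(Z_j)-F(Z_j-)\big)\big]-1.$$
The $\pi$-mixture of the laws of the $U_j$ is the uniform probability measure $\mu$ on $[-1,1]$. Since $\pi>0$, each $U_j$ has a bounded density $\phi_j$ with respect to $\mu$, and $\sum_j\pi_j\phi_j=1$.

The $U_j$ are independent and almost surely distinct. The transformation preserves the order of distinct faces and breaks ties fairly. Hence
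$$a_{jk}=\iint\operatorname{sgn}(u-v)\,\phi_j(u)\phi_k(v)\,d\mu(u)\,d\mu(v).$$
As $\int\operatorname{sgn}(u-v)\,d\mu(v)=u$, the equation $A\pi=0$ says that $\mathbb EU_j=0$ for all $j$.

Put $\eta_j=\mathbb E|U_j|\in(0,1]$. For $j\ne k$, the zero means and Jensen's inequality give
$$1+a_{jk}=2\,\mathbb P[U_j>U_k]\ge\mathbb E(U_j-U_k)_+=\tfrac12\mathbb E|U_j-U_k|\ge\tfrac12\max\{\eta_j,\eta_k\}.$$
Exchanging $j$ and $k$ gives the required bound on $1-|a_{jk}|$.

*Step 2: choose the strategy.* Define the measures
$$d\omega=|u|^{-1/2}d\mu,\qquad d\mu_\nu=\sum_j\nu_j\phi_j\,d\mu.$$
They have no atoms, and their total masses are $2$ and $1$. Let $p=\lfloor n/3\rfloor$, so that $p\ge n/5$. Cut $[-1,1]$ at $0$, at $p-1$ points that divide $\omega$ equally, and at $p-1$ points that divide $\mu_\nu$ equally. This produces at most $2p$ intervals $I$, each with $\omega(I)\le2/p$ and $\mu_\nu(I)\le1/p$.

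For $g\in\mathbb R^n$, write $f=\sum_j\pi_jg_j\phi_j$. Let $V$ consist of the $g$ with $\int_If\,d\mu=0$ for every interval $I$. Then $\dim V\ge n-2p\ge n/3$, and every $g\in V$ has $\sum_j\pi_jg_j=0$.

Apply Lemma 18 with $w_j=\pi_j\int\phi_j\,d\omega$, whose sum is $2$, and define $x$ by (2). Jensen's inequality gives $f^2\le\sum_j\pi_j\phi_jg_j^2$. Therefore
$$\int f^2\,d\omega\le\sum_jw_jg_j^2\le\frac6n.\tag{3}$$

*Step 3: bound the pay-offs.* Let $\Phi(u)=\int_{-1}^uf\,d\mu$. It vanishes at all endpoints of the intervals, including $1$. Thus
$$y_j=\mathbb E\int\operatorname{sgn}(U_j-v)f(v)\,d\mu(v)=2\,\mathbb E\Phi(U_j).$$
For $u\in I$, compute $\Phi(u)$ by integrating from the endpoint of $I$ nearer to $0$. Every $v$ on the way has $|v|\le|u|$, so
$$|\Phi(u)|\le|u|^{1/2}\int_I|f|\,d\omega,\qquad\text{and hence}\qquad\frac{\Phi(u)^2}{|u|}\le\frac2p\int_If^2\,d\omega.$$
By Cauchy–Schwarz, $y_j^2\le4\eta_j\,\mathbb E[\Phi(U_j)^2/|U_j|]$. Together with (3), this yields
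$$\sum_j\frac{\nu_jy_j^2}{\eta_j}\le4\int\frac{\Phi(u)^2}{|u|}\,d\mu_\nu(u)\le\frac8{p^2}\int f^2\,d\omega\le\frac{48}{p^2n}\le\frac{1200}{n^3}.\qquad∎$$
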